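\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
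\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{\bf A Maximum Principle for Generalized Correlation Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized correlation regression places a linear model on the off-diagonal entries $\gamma_{jk}$ of the logarithm of a correlation matrix, with one coefficient vector for clusters of all sizes. The intercept is read as a baseline correlation, and further nonnegative terms as additions to it. We ask whether this reading is correct. Monotonicity cannot justify it: we construct models with nonnegative coefficients in which an arbitrarily small increase of the intercept lowers a correlation from nearly one to nearly zero.

We prove that the baseline is nevertheless a true floor. In a cluster of size $m$, if every $\gamma_{jk}$ lies in $[a,b]$ with $a\ge0$, then every correlation lies in $[r_m(a),r_m(b)]$, where $r_m(x)=(e^{mx}-1)/(e^{mx}+m-1)$. Both bounds are attained, and for $m\ge3$ the condition $a\ge0$ is necessary. The lower bound extends to unbalanced hierarchies of any depth. It also gives the exact cluster size beyond which a positive baseline is incompatible with given binary margins. Finally, we find the sharp lower bound for the smallest eigenvalue in terms of $\max|\gamma_{jk}|$, which proves a conjecture of Archakov, Hansen and Luo.
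\end{abstract}

\noindent\textit{Keywords:} Clustered data; Correlation inequality; Correlation regression; Generalized $z$-transformation; Matrix logarithm

\section{Introduction}\label{sec:intro}

\subsection{Background and Overview}

A regression coefficient is useful to the extent that it says something about the quantity being modeled. In a generalized linear model this is automatic, because the link acts on one mean at a time. For correlation matrices, a link that enforces positive definiteness has to act on all entries together, and the meaning of a coefficient becomes a mathematical question.

\citet{WLT} propose \emph{generalized correlation regression} (GCR) for clustered responses that may be binary or counts, extending the Gaussian model of \citet{Hu}. Let $\bR=(\rho_{jk})$ be the correlation matrix of a cluster. GCR regresses the off-diagonal entries $\gamma_{jk}$ of $\log\bR$ on pair-specific covariates. Their leading example concerns prenatal care for births nested in families and communities, and starts from the model
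\begin{equation}\label{eq:nested}
\gamma_{jk}=\alpha_0+\alpha_1\,\mathbb{I}(\text{births $j$ and $k$ are in the same family}).
\end{equation}
They interpret $\alpha_0$ as the baseline dependence in a community and $\alpha_1$ as the extra dependence in a family. The same two numbers serve for all communities, whatever their size and composition.

Each $\rho_{jk}$, however, depends on the whole array $(\gamma_{jk})$ through the solution of a nonlinear system. This raises three questions.
\begin{enumerate}
\item \textbf{Baseline:} Is every pair at least as correlated as it would be under the intercept alone?
\item \textbf{Hierarchy:} Does each further level of clustering add a guaranteed amount?
\item \textbf{Cluster size:} For which sizes can a positive baseline describe binary responses at all?
\end{enumerate}
We answer the first two affirmatively and give an exact threshold for the third.

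\subsection{Existing Results}

\citet{AH21} proved that the generalized $z$-transformation $\bR\mapsto(\gamma_{jk})$ is a bijection onto a Euclidean space, and computed it for exchangeable matrices. There it reduces, up to a factor, to the transformation of the intraclass correlation in \citet{Fisher}. \citet{Zwiernik} placed the bijection in a general theory of entropic covariance models. Its numerical inversion and its Jacobian are studied further by \citet{AH26a,AH26b}.

The known order properties are qualitative. \citet{Hu} show that $\partial\rho_{jk}/\partial\gamma_{jk}\ge0$, and caution that the cross effects vary from case to case. A regression coefficient moves many $\gamma_{jk}$ at once, so their result does not determine its effect. That the transformed value of a pair depends on the other variables present is noted by \citet{Hu} and \citet{Kuketayev}. For binary data, the pairwise restrictions on correlations are classical \citep{Prentice,CJ}. \citet{Hansen} shows that independent centered Gaussian $\gamma_{jk}$ of fixed variance rarely give a matrix attainable by symmetric binary variables in high dimension.

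The nearest earlier work is \citet{AHL}, which contains three relevant results. First, nonnegative $\gamma_{jk}$ give nonnegative correlations, and positive $\gamma_{jk}$ give positive ones. Second, a numerical example with three variables shows that increasing all the $\gamma_{jk}$ can lower a correlation, from $0.528$ to $0.507$. Third, with $b=\max|\gamma_{jk}|$, the smallest eigenvalue of $\bR$ is at least $e^{-Kb}$ for some finite $K$. They conjecture that $K$ can be taken to be the dimension. We know of no earlier proof of this conjecture, and of no earlier quantitative form of their positivity theorem.

\subsection{Our Contributions}

Our main result is a \emph{maximum principle}: when the $\gamma_{jk}$ are nonnegative, each correlation lies between the two exchangeable correlations determined by the smallest and the largest $\gamma_{jk}$. It holds in every dimension, assumes no structure on the covariates, and comes with its equality cases. The positivity theorem of \citet{AHL} corresponds to the lower endpoint zero. We extend the lower bound to a product formula for nested clusters.

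The lower bound is the difficult part. With the diagonal of $\log\bR$ held fixed, increasing nonnegative $\gamma_{jk}$ would increase every entry of the exponential. But the diagonal must readjust to restore unit variances, and we show that this can wipe out a correlation even when only the intercept is raised. Our proof controls the readjustment by comparing the row of $\log\bR$ with the smallest sum to a fictitious observation that carries only the baseline dependence.

Section~\ref{sec:main} states the results, including the sharp eigenvalue bounds. Section~\ref{sec:app} applies them to large clusters and to the prenatal care model, and Section~\ref{sec:disc} lists open questions. The theorems are proved in the Supplementary Material, which follows the references.

\section{Main Results}\label{sec:main}

\subsection{Model Settings}

All statements concern a single cluster of size $m\ge2$, so we omit the cluster index. Let $\bR=(\rho_{jk})$ be a positive definite correlation matrix, let $\bG=\log\bR$, and put $\gamma_{jk}=G_{jk}$ for $j\ne k$. Every symmetric array $\bgamma=(\gamma_{jk})_{j\ne k}$ arises from exactly one such $\bR$, which depends smoothly on $\bgamma$ \citep{AH21}. GCR takes $\gamma_{jk}=\bw_{jk}^\top\balpha$. Conditions on $\gamma_{jk}$ and bounds on $\rho_{jk}$ below refer to distinct indices.

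If every $\gamma_{jk}$ equals $x$, then every $\rho_{jk}$ equals
\begin{equation}\label{eq:r}
r_m(x)=\frac{e^{mx}-1}{e^{mx}+m-1}.
\end{equation}
The function $r_m$ increases from $-1/(m-1)$ to $1$, and $r_2=\tanh$. With $r=r_m(x)$, the eigenvalues $A=1+(m-1)r$ and $B=1-r$ of this exchangeable matrix satisfy
\begin{equation}\label{eq:AB}
\frac AB=e^{mx},\qquad \frac1B=1+\frac{e^{mx}-1}{m}.
\end{equation}

\subsection{The Maximum Principle}

\begin{thm}\label{thm:main}
Let $m\ge2$.
\begin{itemize}
\item[(i)] If $\gamma_{jk}\ge a\ge0$ for all pairs, then $\rho_{jk}\ge r_m(a)$ for all pairs. When $a>0$, equality for one pair forces $\gamma_{jk}=a$ for all pairs.
\item[(ii)] If $|\gamma_{jk}|\le b$ for all pairs, then $|\rho_{jk}|\le r_m(b)$ for all pairs. Equality for one pair forces $\gamma_{jk}=b\,s_js_k$ for all pairs, with some signs $s_j\in\{-1,1\}$.
\item[(iii)] If $m\ge3$, $a<0$ and $b>a$, there is an array with all $\gamma_{jk}\in[a,b]$ and $\rho_{23}<r_m(a)$.
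\end{itemize}
Hence, for $m\ge3$ and $a<b$, the implication
\[
\text{all }\gamma_{jk}\in[a,b]\quad\Longrightarrow\quad\text{all }\rho_{jk}\in[r_m(a),r_m(b)]
\]
holds if and only if $a\ge0$.
\end{thm}

Part (i) answers the first question. Adding nonnegative terms to a positive intercept, however large or uneven they are, strictly raises \emph{every} correlation in the cluster unless all the terms vanish. This includes the pairs for which the added terms are zero.

\subsection{Multilevel Clusters}

Call a set $S\subseteq\{1,\dots,m\}$ with at least two elements a \emph{block} if, for each $l\notin S$, the value $\gamma_{jl}$ is the same for all $j\in S$. The whole cluster is a block. So is each family with at least two births in \eqref{eq:nested}, and it remains one when pair covariates built from family-level characteristics are added.

\begin{thm}\label{thm:multi}
Let $S_0\supseteq S_1\supseteq\dots\supseteq S_L$ be blocks of sizes $n_0,\dots,n_L$, and let $\alpha_0,\dots,\alpha_L\ge0$. Suppose that, for each $\ell$,
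\[
\gamma_{jk}\ge\alpha_0+\dots+\alpha_\ell\qquad\text{for all pairs in }S_\ell .
\]
Then every pair in $S_L$ satisfies
\begin{equation}\label{eq:product}
1-\rho_{jk}\le\prod_{\ell=0}^L\{1-r_{n_\ell}(\alpha_\ell)\}.
\end{equation}
\end{thm}

Thus each level shared by two observations shrinks the bound on $1-\rho_{jk}$ by a factor that depends only on the size and the coefficient of that level. No balance is required. The $\gamma_{jk}$ with an index outside $S_0$ may have any sign and magnitude.

\subsection{Failure of Monotonicity in the Intercept}

In a ferromagnetic Ising model, comparisons of this kind follow from the inequalities of \citet{Griffiths}, by which correlations increase with the couplings. The next result shows that GCR has no such property, even approximately and even for the intercept alone. It uses two crossed grouping factors.

\begin{thm}\label{thm:reverse}
Fix $c>0$. For observations indexed by $0,1,\dots,N$, let
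\[
\gamma_{jk}=\alpha_0+\alpha_1\,\mathbb{I}(j\ge1,\,k\ge1)+c\,\mathbb{I}(\{j,k\}=\{0,1\}),
\qquad \alpha_1=\frac{\log N-\sqrt{\log N}}{N}.
\]
As $N\to\infty$,
\[
\rho_{01}\to\tanh c\quad\text{if }\alpha_0=0,
\qquad\qquad
\rho_{01}\to0\quad\text{if }\alpha_0=\frac{2\sqrt{\log N}}{N}.
\]
\end{thm}

Since $c$ is arbitrary, a vanishing increase of the intercept can take a correlation from nearly one to nearly zero. Intuitively, the increase makes the large group move as a unit, and observation $1$ moves with it. The example also shows that the block assumption in Theorem~\ref{thm:multi} cannot be dropped: the pair $\{0,1\}$ has $\gamma_{01}\ge c$ but no positive floor that depends on $c$ alone.

\subsection{Sharp Bounds for the Spectrum}

Exchangeable matrices are also extremal for the eigenvalues.

\begin{thm}\label{thm:spec}
If $|\gamma_{jk}|\le b$ for all pairs, then
\[
\frac{m}{1+(m-1)e^{mb}}\le\lambda_{\min}(\bR)\le\lambda_{\max}(\bR)\le\frac{m}{1+(m-1)e^{-mb}}.
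\]
The bounds are attained when all $\gamma_{jk}$ equal $-b$ and $b$, respectively.
\end{thm}

In particular $\lambda_{\min}(\bR)\ge e^{-mb}$, which is the conjecture of \citet{AHL}. They had noticed that the negative exchangeable matrix comes close to this value; the theorem shows that it is the exact minimizer.

\section{Implications for Clustered Data}\label{sec:app}

\subsection{Large Clusters and Binary Responses}

By \eqref{eq:AB}, $r_m(x)/\{1-r_m(x)\}=(e^{mx}-1)/m$. Theorem~\ref{thm:main} therefore gives, for any sequence of models with $m\to\infty$,
\begin{align*}
m\min\gamma_{jk}-\log m\to+\infty\quad&\Longrightarrow\quad\min\rho_{jk}\to1,\\
m\max|\gamma_{jk}|-\log m\to-\infty\quad&\Longrightarrow\quad\max|\rho_{jk}|\to0.
\end{align*}
A fixed positive baseline thus drives all correlations to one, while bounded predictors divided by $m$ drive them all to zero. Binary variables with unequal means cannot be arbitrarily close to perfect correlation, which leads to the answer to the third question.

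\begin{cor}\label{cor:binary}
Let $a>0$ and $p_1,\dots,p_m\in(0,1)$, and let $\Delta=\max_j\operatorname{logit}p_j-\min_j\operatorname{logit}p_j$. There is a binary vector with means $p_j$ and a nonsingular correlation matrix satisfying $\gamma_{jk}\ge a$ for all pairs if and only if
\begin{equation}\label{eq:ceiling}
r_m(a)\le e^{-\Delta/2}.
\end{equation}
\end{cor}

\begin{proof}
For binary variables with means $p\le q$, the covariance is at most $p(1-q)$, and every value in $[0,p(1-q)]$ is attainable. In terms of correlation, this Fr\'echet bound is $\exp\{-(\operatorname{logit}q-\operatorname{logit}p)/2\}$. Necessity follows by applying Theorem~\ref{thm:main}(i) to a pair with the extreme means.

For sufficiency we use the standard latent class construction. Put $r=r_m(a)$, and let $Z$ be binary with logit at the midpoint of the range of the $\operatorname{logit}p_j$. Since $\sqrt r\le e^{-\Delta/4}$, each $y_j$ can be coupled with $Z$ so that $\operatorname{corr}(y_j,Z)=\sqrt r$. Take the $y_j$ conditionally independent given $Z$. As $\E(y_j\mid Z)$ is affine in $Z$, all correlations equal $r$, and so all $\gamma_{jk}$ equal $a$.
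\end{proof}

For $\Delta>0$, condition \eqref{eq:ceiling} reads $(e^{ma}-1)/m\le1/(e^{\Delta/2}-1)$. The left side increases to infinity with $m$, so this is a ceiling on the cluster size. Adding nonnegative covariate effects to the intercept cannot lift it.

\subsection{The Prenatal Care Model}

For model \eqref{eq:nested}, \citet{WLT} report $\hat\alpha_0=0.0468$ and $\hat\alpha_1=0.8617$. Table~\ref{tab} evaluates our bounds at these values. The community sizes are illustrative, and we have not refitted the data. Each entry is valid for every way of dividing the community into families.

\begin{table}[!h]
\centering
\begin{tabular}{lccccc}
\toprule
\textbf{Births in the community} & 10 & 20 & 50 & 100 & 200\\
\midrule
Correlation floor for any two births & 0.056 & 0.072 & 0.158 & 0.516 & 0.983\\
Floor \eqref{eq:product} within a two-birth family & 0.714 & 0.719 & 0.745 & 0.854 & 0.995\\
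Upper limit on the range $\Delta$ of the logits & 5.75 & 5.26 & 3.69 & 1.32 & 0.03\\
\bottomrule
\end{tabular}
\caption{Rounded bounds implied by the published estimates for model \eqref{eq:nested}.}
\label{tab}
\end{table}

The same intercept guarantees only weak dependence in a small community and forces almost identical outcomes in a large one. If the logits in a community span $2$ units, no binary distribution has the fitted correlations once it contains more than $83$ births. If they span $4$ units, the limit is $44$. Beyond these sizes the fitted matrix can still serve as a working correlation, but the correct specification assumed in the asymptotic theory of \citet{WLT} cannot hold at these parameter values.

\section{Discussion}\label{sec:disc}

In a correlation regression with nonnegative terms, the intercept has an exact meaning: $r_m(\alpha_0)$ is the greatest correlation guaranteed to every pair, whatever the other terms are. Coefficients of nested levels add to this guarantee through \eqref{eq:product}. The guarantee depends strongly on $m$, so we suggest reporting $r_m(\hat\alpha_0)$ over the observed cluster sizes and, for binary data, checking \eqref{eq:ceiling}.

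Two questions remain open. The bound \eqref{eq:product} is sharp for one level, but we do not claim that it is optimal for several. Also, Theorem~\ref{thm:reverse} uses crossed factors, and we do not know whether all correlations increase with all coefficients in purely nested models with nonnegative coefficients.

\newpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}
\appendix

\section{Preliminaries}

We write $\one$ for a vector of ones and $\be_j$ for a coordinate vector. Inequalities between vectors or matrices are entrywise. We use three standard facts.

\begin{itemize}
\item[(P1)] Let $\bM$ have nonnegative off-diagonal entries and let $s\ge0$. Then $e^{s\bM}\ge0$, and $e^{s\bM}$ is entrywise nondecreasing in $\bM$ within this class. To see this, add a multiple of $\bI$ and expand the power series. In particular, $(e^{s\bM})_{SS}\ge e^{s\bM_{SS}}$ for every principal submatrix. If $\bM\one\ge\theta\one$, then $e^{-\theta s}e^{s\bM}\one$ has a nonnegative derivative in $s$, so $e^{s\bM}\one\ge e^{\theta s}\one$.

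\item[(P2)] Let $\bM$ be symmetric with orthonormal eigenvectors $\bx_i$ and eigenvalues $\mu_i$. Its \emph{spectral law at $j$} gives mass $(\be_j^\top\bx_i)^2$ to $\mu_i$. A variable $\xi$ with this law satisfies $\E F(\xi)=F(\bM)_{jj}$, so $\E\xi=M_{jj}$ and $\Var\xi=\sum_{k\ne j}M_{jk}^2$. For $\bM=\bG$ we have $\E e^\xi=1$, and Jensen's inequality gives $G_{jj}\le0$.

\item[(P3)] For continuous functions on $[0,1]$, the convolution $(f*g)(s)=\int_0^sf(t)g(s-t)\,dt$ is commutative and associative. If $f\ge0$ and $g$ is nonnegative and nondecreasing, then $f*g$ is nonnegative and nondecreasing.
\end{itemize}

\section{The Lower Bounds}

\subsection{A Representation of the Correlations in a Block}

Call $(S,c)$ \emph{admissible} if $S$ is a block, $c\ge0$, and $\gamma_{jk}\ge c$ for all pairs in $S$. Fix such a pair, and identify vectors in $\mathbb{R}^S$ with their extensions by zero. The matrix
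\[
\bH=\bG_{SS}-c\,\one\one^\top
\]
has nonnegative off-diagonal entries. Define $\bz\in\mathbb{R}^m$ by $z_l=c$ for $l\in S$, and $z_l=\gamma_{jl}$ for $l\notin S$, where $j$ is any element of $S$. Then
\[
\bG\bv=\bH\bv+(\one^\top\bv)\bz,\qquad\bv\in\mathbb{R}^S .
\]
Put
\[
u_{\bv}(s)=\one^\top e^{s\bH}\bv,\qquad u_j=u_{\be_j},\qquad
h(s)=\bz^\top e^{s\bG}\bz,\qquad \cK f=cf+h*f .
\]
Since $e^{s\bG}$ is positive definite, $h\ge0$ whatever the signs of the entries of $\bz$. Integrating the derivative of $t\mapsto e^{(s-t)\bG}e^{t\bH}\bv$ gives Duhamel's formula
\[
e^{s\bG}\bv=e^{s\bH}\bv+\int_0^s u_{\bv}(t)\,e^{(s-t)\bG}\bz\,dt .
\]
Taking the inner product first with $\bz$ and then with $\bw\in\mathbb{R}^S$, we obtain
\begin{equation}\label{eq:duh}
\bz^\top e^{s\bG}\bv=(\cK u_{\bv})(s),\qquad
\bw^\top e^{s\bG}\bv=\bw^\top e^{s\bH}\bv+(u_{\bv}*\cK u_{\bw})(s).
\end{equation}
The form $\cB(f,g)=(f*\cK g)(1)=\{\cK(f*g)\}(1)$ is symmetric and bilinear, and it is nondecreasing in each argument on nonnegative functions. By \eqref{eq:duh},
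\begin{equation}\label{eq:rep}
\rho_{jk}=(e^{\bH})_{jk}+\cB(u_j,u_k)\qquad\text{for all }j,k\in S,\text{ including }j=k.
\end{equation}

Write $\epsilon_\theta(s)=e^{\theta s}$ and define
\begin{equation}\label{eq:Psi}
\Psi(\theta)=e^\theta+\cB(\epsilon_\theta,\epsilon_\theta)
=(1+c)e^\theta+\int_0^1(1-s)e^{\theta(1-s)}h(s)\,ds .
\end{equation}
This is the variance that \eqref{eq:rep} would assign to a fictitious observation whose row of $\bH$ has diagonal entry $\theta$ and is otherwise zero. The function $\Psi$ is continuous and strictly increasing, with $\Psi(-\infty)=0$ and $\Psi(0)\ge1$. Hence $\Psi(\theta)=1$ has a unique root $\theta(S,c)\le0$.

\subsection{Comparison with the Fictitious Observation}

We first prove a scalar inequality.

\begin{lemma}\label{lem:scalar}
Let $\xi$ take finitely many real values, with $\E\xi=\kappa>0$ and $\E\xi^2\le2\kappa^2$. Put $\tau=2/(1-e^{-\kappa})-2/\kappa$. Then $\tau\E(\xi e^{-\xi})\le1-\E e^{-\xi}$.
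\end{lemma}

\begin{proof}
For all real $x$ we have $3e^x\ge(1+x)(3+x^2)$. Indeed, by Taylor's theorem the difference is at least $x^2(1-x)/2$ for $x\le0$, and at least $x^2(x-2)^2/8$ for $x\ge0$. Equivalently, $1-(1+x)e^{-x}\ge x^2/(3+x^2)$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:s1}
1-\E e^{-\xi}-\E(\xi e^{-\xi})\ge\E\frac{\xi^2}{3+\xi^2}\ge\frac{(\E\xi)^2}{3+\E\xi^2}\ge\frac{\kappa^2}{3+2\kappa^2}.
\end{equation}
Next, $\tau-1=\coth(\kappa/2)-2/\kappa$, and $0\le\coth x-1/x\le\min(x/3,1)$ for $x>0$. Also $xe^{-x}\le\min(x,1/e)$ for all real $x$. Therefore
\begin{equation}\label{eq:s2}
(\tau-1)\E(\xi e^{-\xi})\le\min(\kappa/6,1)\,\min(\kappa,1/e).
\end{equation}
On the ranges $\kappa\le1$, $1\le\kappa\le6$ and $\kappa\ge6$, the right side of \eqref{eq:s1} is at least $\kappa^2/5$, $\kappa/15$ and $12/25$, respectively. The right side of \eqref{eq:s2} is at most $\kappa^2/6$, $\kappa/(6e)$ and $1/e$, which is smaller in each case.
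\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:key}
If $(S,c)$ is admissible, every row sum of $\bH$ is at least $\theta(S,c)$. Consequently, $\rho_{jk}\ge1-e^{\theta(S,c)}$ for all pairs in $S$.
\end{lemma}

\begin{proof}
Write $\theta=\theta(S,c)$. The second assertion follows from the first: by (P1), $e^{\bH}\ge0$ and $u_j\ge\epsilon_\theta$, so \eqref{eq:rep} gives $\rho_{jk}\ge\cB(\epsilon_\theta,\epsilon_\theta)=1-e^\theta$.

Let $\eta$ be the smallest row sum of $\bH$, attained in row $l$. We must show that $\Psi(\eta)\ge1$. Put $\bY=\bH-\eta\bI$, so that $\bY\one\ge0$ and $(\bY\one)_l=0$. By (P1), each function
\[
f_j(s)=(e^{s\bY}\one)_j=e^{-\eta s}u_j(s)
\]
is nondecreasing with $f_j(0)=1$. Define $\tilde\cK$ and $\tilde\cB$ like $\cK$ and $\cB$, with $e^{-\eta s}h(s)$ in place of $h(s)$. Multiplication by $e^{-\eta s}$ distributes over convolutions, so \eqref{eq:rep} and \eqref{eq:Psi} become
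\begin{equation}\label{eq:tilt}
e^{-\eta}\rho_{jk}=(e^{\bY})_{jk}+\tilde\cB(f_j,f_k),\qquad
e^{-\eta}\Psi(\eta)=1+\tilde\cB(1,1).
\end{equation}
Write $f=f_l$ and $\phi(s)=(e^{s\bY})_{ll}$. Since $\rho_{ll}=1$, the inequality $\Psi(\eta)\ge1$ is equivalent to
\begin{equation}\label{eq:goal}
\tilde\cB(f,f)-\tilde\cB(1,1)\le1-\phi(1).
\end{equation}
Let $\kappa=-Y_{ll}=\sum_{k\ne l}Y_{lk}\ge0$, where sums run over $S$. If $\kappa=0$, row $l$ of $\bY$ vanishes, so $f=\phi=1$ and \eqref{eq:goal} holds. Assume $\kappa>0$, and let $\tau$ be as in Lemma~\ref{lem:scalar}.

\medskip\noindent\textbf{Step 1: correlations are at most one.}
We have $\sum_kY_{lk}\rho_{kl}=\sum_{k\ne l}Y_{lk}(\rho_{kl}-1)\le0$. Substitute \eqref{eq:tilt}, and use $\sum_kY_{lk}(e^{\bY})_{kl}=\phi'(1)$ and $\sum_kY_{lk}f_k=f'$. This gives
\begin{equation}\label{eq:step1}
\tilde\cB(f',f)\le-\phi'(1).
\end{equation}

\medskip\noindent\textbf{Step 2: passing from $f'$ to $f-1$.}
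By (P3), $U=\tilde\cK f$ is nonnegative and nondecreasing. Put $q=f'*U$, so that
\[
q(1)=\tilde\cB(f',f),\qquad \int_0^1q(s)\,ds=\tilde\cB(f-1,f).
\]
We have $f'(0)=(\bY\one)_l=0$ and $f''+\kappa f'=\sum_{k\ne l}Y_{lk}f_k'\ge0$. Hence
\[
\psi:=q'+\kappa q=(f''+\kappa f')*U
\]
is nondecreasing, again by (P3). Since $q(0)=0$,
\[
\frac{\kappa\,q(s)}{1-e^{-\kappa s}}=\frac{\int_0^se^{\kappa t}\psi(t)\,dt}{\int_0^se^{\kappa t}\,dt}.
\]
The right side is a running weighted average of a nondecreasing function, so it is nondecreasing in $s$. Thus $q(s)\le q(1)(1-e^{-\kappa s})/(1-e^{-\kappa})$ on $[0,1]$, and integration yields
\begin{equation}\label{eq:step2}
2\tilde\cB(f-1,f)\le\tau\,\tilde\cB(f',f).
\end{equation}

\medskip\noindent\textbf{Step 3: the spectral law.}
Let $\xi$ have the spectral law of $-\bY$ at $l$, so that $\phi(s)=\E e^{-s\xi}$ and $\E\xi=\kappa$. The entries $Y_{lk}$ with $k\ne l$ are nonnegative and sum to $\kappa$. Hence $\E\xi^2=\kappa^2+\sum_{k\ne l}Y_{lk}^2\le2\kappa^2$, and Lemma~\ref{lem:scalar} gives
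\begin{equation}\label{eq:step3}
-\tau\phi'(1)\le1-\phi(1).
\end{equation}

Using $f\ge1$ and then \eqref{eq:step2}, \eqref{eq:step1} and \eqref{eq:step3}, we conclude that
\[
\tilde\cB(f,f)-\tilde\cB(1,1)=\tilde\cB(f-1,f+1)\le2\tilde\cB(f-1,f)\le-\tau\phi'(1)\le1-\phi(1).
\]
This is \eqref{eq:goal}.
\end{proof}

\subsection{Passing from One Level to the Next}

\begin{lemma}\label{lem:level}
Let $(S,c)$ and $(\bar S,c+\alpha)$ be admissible, with $\bar S\subseteq S$, $|\bar S|=n$ and $\alpha\ge0$. Then
\[
e^{\theta(\bar S,c+\alpha)}\le\{1-r_n(\alpha)\}\,e^{\theta(S,c)}.
\]
\end{lemma}

\begin{proof}
Bars mark the objects attached to $(\bar S,c+\alpha)$. Put $\bar\theta=\theta(\bar S,c+\alpha)$ and $t=n\alpha$. The vector $\bd=\bar\bz-\bz$ equals $\alpha$ on $\bar S$, is nonnegative on $S\setminus\bar S$, and vanishes outside $S$. With $p(s)=\bd^\top e^{s\bH}\bd$, equation \eqref{eq:duh} gives
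\[
\bar h=h+2\cK u_{\bd}+u_{\bd}*\cK u_{\bd}+p .
\]
Substituting this into $\bar\cK f=(c+\alpha)f+\bar h*f$, we find for any continuous $f$ that
\begin{equation}\label{eq:split}
\bar\cB(f,f)=\{f*(\alpha f+p*f)\}(1)+\cB(f+u_{\bd}*f,\ f+u_{\bd}*f).
\end{equation}

By Lemma~\ref{lem:key}, the row sums of $\bH_{\bar S\bar S}=\bar\bH+\alpha\one\one^\top$ are at least $\bar\theta+t$. By (P1), the entries of $(e^{s\bH})_{\bar S\bar S}$ then sum to at least $ne^{(\bar\theta+t)s}$, and all other entries of $e^{s\bH}$ are nonnegative. Therefore
\[
u_{\bd}\ge t\,\epsilon_{\bar\theta+t},\qquad p\ge\alpha t\,\epsilon_{\bar\theta+t}.
\]
Take $f=\epsilon_{\bar\theta}$. Direct integration gives
\[
f+t\,\epsilon_{\bar\theta+t}*f=\epsilon_{\bar\theta+t},\qquad
\alpha(f*\epsilon_{\bar\theta+t})(1)=e^{\bar\theta}\,\frac{e^t-1}{n}.
\]
Define $\delta$ by $e^\delta=1+(e^t-1)/n=1/\{1-r_n(\alpha)\}$, so that $0\le\delta\le t$. Then \eqref{eq:split} yields
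\[
1=e^{\bar\theta}+\bar\cB(f,f)\ge e^{\bar\theta+\delta}+\cB(\epsilon_{\bar\theta+t},\epsilon_{\bar\theta+t})\ge\Psi(\bar\theta+\delta).
\]
Since $\Psi$ is strictly increasing, $\bar\theta+\delta\le\theta(S,c)$, as required.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:multi} and Theorem~\ref{thm:main}(i)}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The pairs
\[
(S_0,0),\quad(S_0,\alpha_0),\quad(S_1,\alpha_0+\alpha_1),\quad\dots,\quad(S_L,\alpha_0+\dots+\alpha_L)
\]
are admissible, and $\theta(S_0,0)\le0$. Apply Lemma~\ref{lem:level} to each two consecutive pairs, and Lemma~\ref{lem:key} to the last one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The inequality is Theorem~\ref{thm:multi} with $L=0$ and $S_0=S=\{1,\dots,m\}$. More precisely, with $\theta=\theta(S,a)$ we have shown that $\rho_{jk}\ge1-e^\theta\ge r_m(a)$.

Suppose that $a>0$ and that one correlation equals $r_m(a)$. Then $e^\theta=1-r_m(a)$. Here $\bz=a\one$, and Lemma~\ref{lem:key} gives $\bG\one\ge(\theta+ma)\one$. If this were strict in some row, Jensen's inequality would give, for $s>0$,
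\[
h(s)=a^2\one^\top e^{s\bG}\one\ge a^2m\exp(s\one^\top\bG\one/m)>a^2m\,e^{(\theta+ma)s}.
\]
Then \eqref{eq:Psi} and \eqref{eq:AB} would give $\Psi(\theta)>e^\theta\{1+(e^{ma}-1)/m\}=1$, a contradiction. So $\bH\one=\theta\one$, and $u_l=\epsilon_\theta$ for every $l$. Now \eqref{eq:rep} gives $(e^{\bH})_{ll}=e^\theta$, which is the whole $l$th row sum of the nonnegative matrix $e^{\bH}$. Thus $e^{\bH}$ is diagonal, and so is its symmetric logarithm $\bH$. This means that all $\gamma_{jk}$ equal $a$.
\end{proof}

\section{The Remaining Proofs}

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}

\begin{proof}[Proof of (ii)]
The case $b=0$ is trivial. Let $b>0$, and suppose that $r=\max_{j\ne k}|\rho_{jk}|$ is at least $r_m(b)$. Write $r=r_m(\zeta)$ with $\zeta\ge b$, and put $A=1+(m-1)r$, $B=1-r$ and $t=m\zeta$. We show that $\zeta=b$ and that $\bgamma$ has the stated form.

Permutations and sign changes of the variables commute with the logarithm, so we may assume $\rho_{12}=r$ and $G_{11}\le G_{22}$. With $\bv=(\be_1-\be_2)/\sqrt2$, Jensen's inequality gives
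\[
\log B=\log(\bv^\top\bR\bv)\ge\bv^\top\bG\bv\ge G_{11}-b .
\]
Let $\xi$ have the spectral law of $\bG-(\log B)\bI$ at $1$. Gershgorin's theorem gives $\lambda_{\max}(\bR)\le A$. Hence
\[
\xi\le t,\qquad \mu:=\E\xi\le b\le\zeta,\qquad \Var\xi\le(m-1)b^2,\qquad \E e^\xi=1/B .
\]
Put $\tilde\xi=\xi+\omega(t-\xi)$ with $\omega=(\zeta-\mu)/(t-\mu)\in[0,1)$. Then $\xi\le\tilde\xi\le t$, $\E\tilde\xi=\zeta$, and
\[
\E\tilde\xi^2\le\zeta^2+(m-1)b^2\le m\zeta^2 .
\]
We now use the quadratic bound behind the inequality of \citet{Bennett}. Because $(e^x-1-x)/x^2=\int_0^1(1-s)e^{sx}ds$ is strictly increasing, we have $e^x\le1+x+x^2(e^t-1-t)/t^2$ for $x\le t$, with equality only at $0$ and $t$. By \eqref{eq:AB},
\[
\frac1B=\E e^\xi\le\E e^{\tilde\xi}\le1+\zeta+m\zeta^2\,\frac{e^t-1-t}{t^2}=1+\frac{e^t-1}m=\frac1B .
\]
Equality holds throughout. So $\zeta=b$, and $\xi=\tilde\xi\in\{0,t\}$ almost surely. Since $\E\tilde\xi>0$, the value $t$ has positive probability, and $A$ is an eigenvalue of $\bR$. A corresponding unit eigenvector $\bx$ satisfies
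\[
(m-1)r=\sum_{j\ne k}\rho_{jk}x_jx_k\le r\Big\{\Big(\sum_j|x_j|\Big)^2-1\Big\}\le(m-1)r .
\]
Thus $|x_j|=m^{-1/2}$ and $\rho_{jk}=r\,s_js_k$ with $s_j=\operatorname{sign}x_j$. It follows that $\gamma_{jk}=b\,s_js_k$.
\end{proof}

\begin{proof}[Proof of (iii)]
We need two eigenvalues of the Jacobian of $\bR\mapsto\bgamma$ at an exchangeable matrix. They appear in \citet{AH26b}, and we recall the calculation. Let $A$ and $B$ be as in \eqref{eq:AB} with $x=a$, and let $C=(A-B)/\log(A/B)$. As $a<0$, we have $A<C<B$. With $\bP=\one\one^\top/m$ and $\bQ=\bI-\bP$, the derivative of the logarithm at $A\bP+B\bQ$ is
\[
\bM\mapsto A^{-1}\bP\bM\bP+C^{-1}(\bP\bM\bQ+\bQ\bM\bP)+B^{-1}\bQ\bM\bQ .
\]
For $\bM=\one\one^\top-\bI=(m-1)\bP-\bQ$, it multiplies the off-diagonal entries by $\sigma_0$ below. For $\bM=\bv\one^\top+\one\bv^\top-2\diag(\bv)$ with $\one^\top\bv=0$, we have $\bP\bM\bP=0$ and $\bP\bM\bQ+\bQ\bM\bP=(1-2/m)(\bv\one^\top+\one\bv^\top)$, so it multiplies them by $\sigma_1$. Here
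\[
\sigma_0=\frac{m-1}{mA}+\frac1{mB}\;>\;\sigma_1=\frac{m-2}{mC}+\frac2{mB}>0 .
\]
Take $\gamma_{jk}=a+\varepsilon\,\mathbb{I}(1\in\{j,k\})$. The indicator equals $2/m+v_j+v_k$ with $\bv=\be_1-\one/m$. Hence the derivative of $\rho_{23}$ at $\varepsilon=0$ is $(2/m)(1/\sigma_0-1/\sigma_1)<0$, and any sufficiently small $\varepsilon>0$ gives the required array.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reverse}}

\begin{proof}
Put $T=\sqrt{\log N}$ and $m=N+1$, with $N\ge3$.

\medskip\noindent\textbf{The case $\alpha_0=0$.}
Let $\bv$ be the indicator vector of $\{1,\dots,N\}$, and put $\bM=\bG-\alpha_1\bv\bv^\top$. Its diagonal is nonpositive by (P2), and its only nonzero off-diagonal entries are $M_{01}=M_{10}=c$. For $0\le s\le1$, (P1) shows that the entries of $e^{s\bM}\bv$ lie in $[0,e^c]$ and that $0\le\bv^\top e^{s\bM}\bv\le K:=N+e^c$. Iterating Duhamel's formula for $e^{\bM+\alpha_1\bv\bv^\top}$ gives
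\[
0\le(\bR-e^{\bM})_{jk}\le e^{2c}\sum_{n\ge1}\frac{\alpha_1^nK^{n-1}}{n!}\le\frac{e^{2c+\alpha_1K}}{K}=O(e^{-T})
\]
for all $j,k$, including $j=k$. Write $M_{00}=\mu+\delta$, $M_{11}=\mu-\delta$ and $\omega=(c^2+\delta^2)^{1/2}$. The leading $2\times2$ submatrix of $e^{\bM}$ is
\[
e^\mu\cosh\omega\left\{\bI+\frac{\tanh\omega}{\omega}\begin{pmatrix}\delta&c\\c&-\delta\end{pmatrix}\right\}.
\]
Both diagonal entries tend to one. So $e^\mu\cosh\omega\to1$ and, as $\tanh\omega\ge\tanh c$, also $\delta/\omega\to0$. Thus $\omega\to c$ and $\rho_{01}\to\tanh c$.

\medskip\noindent\textbf{The case $\alpha_0=2T/N$.}
Put $g=\alpha_0+\alpha_1=(\log N+T)/N$. The set $\{2,\dots,N\}$ is a block, so by Theorem~\ref{thm:multi} its correlations are at least $r_{N-1}(g)$, which tends to one. All entries of $\bR$ are nonnegative, and hence $\one^\top\bR\one\sim N^2$. Let $\Lambda$ be the largest eigenvalue of $\bR$, with unit eigenvector $\bx\ge0$. Since $\one^\top\bR\one/m\le\Lambda\le\tr\bR=m$, we have $\Lambda\sim N$, and all other eigenvalues are $o(N)$. It follows that $\one^\top\bx\sim\sqrt N$. Row $1$ of $\bG\bx=(\log\Lambda)\bx$ now gives
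\begin{equation}\label{eq:row}
(\log\Lambda-G_{11})\,x_1\ge g(\one^\top\bx-2)=\{1+o(1)\}\frac{\log N}{\sqrt N}.
\end{equation}

Let $\xi$ have the spectral law of $\bG$ at $1$. It has mean $G_{11}\le0$ and variance $c^2+o(1)$, and $\E e^\xi=1$. We claim that $G_{11}\to-\infty$. Otherwise $G_{11}$ is bounded along a subsequence. Along it, \eqref{eq:row} gives $\Lambda x_1^2\ge1-o(1)$, so $\E\{e^\xi\,\mathbb{I}(\xi\ne\log\Lambda)\}\to0$. But by Chebyshev's inequality $\xi$ lies in a fixed bounded interval with probability at least $1/2$, while $\log\Lambda\to\infty$. This contradiction proves the claim.

Consequently $\xi\to-\infty$ in probability. For $0<s<1$ and $x>0$, H\"older's inequality gives $\E e^{s\xi}\le e^{-sx}+\Pr(\xi>-x)^{1-s}$. So $(\bR^s)_{11}=\E e^{s\xi}\to0$, and this quantity is at most one. Since $e^\xi\le m$, we also have
\[
(\bR^s\one)_1\le(m\E e^{2s\xi})^{1/2}\le\max(m^{1/2},m^s).
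\]
Finally, write $\bG\be_0=G_{00}\be_0+\bw$, where $0\le\bw\le c\be_1+\alpha_0\one$. By Duhamel's formula, $G_{00}\le0$ and $\bR^s\ge0$,
\[
0\le\rho_{01}=\int_0^1e^{(1-s)G_{00}}(\bR^s\bw)_1\,ds
\le c\int_0^1(\bR^s)_{11}\,ds+\alpha_0\Big(\sqrt m+\frac m{\log m}\Big).
\]
The first term tends to zero by dominated convergence, and the second is $O(1/T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spec}}

\begin{proof}
The two bounds equal $1+(m-1)r_m(-b)$ and $1+(m-1)r_m(b)$, so they are attained as stated. The upper bound follows from Theorem~\ref{thm:main}(ii) and Gershgorin's theorem.

For the lower bound, let $\lambda=\lambda_{\min}(\bR)$ have unit eigenvector $\bx$, and put $p_j=x_j^2$. We may assume $\lambda<1$, and then every $p_j<1$. Let
\[
\mathcal E_j=(\bR\log\bR)_{jj}=G_{jj}+\sum_{k\ne j}\gamma_{jk}\rho_{jk}.
\]
Since $\log\lambda=\bx^\top\bG\bx$, the diagonal of $\bG$ cancels in
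\[
\sum_jp_j\mathcal E_j-\log\lambda=\sum_{j<k}\gamma_{jk}\{\rho_{jk}(x_j^2+x_k^2)-2x_jx_k\}.
\]
If $|\rho|\le1$ and $|v|\le u$, then $|\rho u-v|\le u-\rho v$, because $(1\mp\rho)(u\pm v)\ge0$. Therefore
\begin{equation}\label{eq:up}
\sum_jp_j\mathcal E_j-\log\lambda\le b\sum_{j<k}(x_j^2+x_k^2-2\rho_{jk}x_jx_k)=b(m-\lambda).
\end{equation}

The spectral law of $\bR$ at $j$ has mean one, and $\bx$ contributes mass $p_j$ at $\lambda$. Applying Jensen's inequality for $x\log x$ to the remaining mass gives $\mathcal E_j\ge D(p_j)$, where
\[
D(p)=\lambda p\log\lambda+(1-\lambda p)\log\frac{1-\lambda p}{1-p}.
\]
This is the Kullback--Leibler divergence between Bernoulli laws with means $\lambda p$ and $p$. It is convex and nonnegative with $D(0)=0$, hence nondecreasing. As $\sum_jp_j=1$,
\[
\sum_jp_j\mathcal E_j\ge\sum_jp_jD(p_j)\ge D\Big(\sum_jp_j^2\Big)\ge D(1/m).
\]
Combining this with \eqref{eq:up}, we obtain
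\[
\Big(1-\frac\lambda m\Big)\log\frac{m-\lambda}{(m-1)\lambda}=D(1/m)-\log\lambda\le b(m-\lambda).
\]
Thus $m-\lambda\le(m-1)\lambda e^{mb}$, which is the lower bound.
\end{proof}

\end{document}
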